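# The information cost of model-free Bayesian inference on the area under the ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs posterior of Wang and Martin concentrates around the area under the ROC curve (AUC) at the root-$n$ rate for every score distribution, and it has no nuisance parameter. But its loss involves pairs of observations, so it cannot be updated one observation at a time as a Bayesian posterior can. We determine the price of restoring this property. Consider any posterior built from a prior and a log-likelihood or loss that is additive over observations and fixed before the data are seen. Measure its cost by its worst-case expected Kullback–Leibler divergence from the prior, and let $n$ be the smaller sample size. Attaining the root-$n$ rate uniformly over all distributions on a scale with at least $n^{1/4}$ points has a cost of order at least $n^{1/4}$, whatever the model. The pairwise Gibbs posterior costs at most $\frac12\log n+1$. Matching its sub-Gaussian tails as well, on a scale with at least $n^{1/3}$ points, has a cost of order at least $n^{1/3}$. Both bounds are attained up to a factor $\log n$ when the scale size and the larger sample size are polynomial in $n$. For unrestricted continuous scores, no additive posterior of finite cost on a standard Borel parameter space is uniformly consistent.

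## 1 Introduction

The area under the receiver operating characteristic curve is the usual one-number summary of a binary classifier. Let $U$ and $V$ be independent scores from Group 1 and Group 0, with joint distribution $\mathsf P$. Then the AUC is $\theta^\star=\mathsf P(U>V)$ (Bamber 1975). We observe independent copies $U_1,\dots,U_m$ and $V_1,\dots,V_n$. Reversing the scale exchanges the roles of the groups, so we assume that $m\ge n\ge3$.

Wang and Martin (2020) proposed a Gibbs posterior for $\theta^\star$ and proved that it concentrates at the rate $n^{-1/2}$ with no assumption on $\mathsf P$. They argued informally that a Bayesian analysis can be similarly free of assumptions only by carrying many parameters that are of no interest.

Their construction does give something up. A Bayesian posterior can serve as the prior for the next observation, after which the earlier data may be discarded. Bissiri et al. (2016) make this property, called *coherence*, the foundation of loss-based updating, and it holds whenever the loss is a sum over observations. Wang and Martin's loss is a sum over pairs, so each new score has to be compared with the stored scores of the other group.

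It is natural to ask whether their result can be improved by making the update additive, perhaps with a few well-chosen nuisance parameters. Such a posterior need not estimate $\mathsf P$, and its model may be badly misspecified. For means and quantiles, one-parameter misspecified models are known to work.

We show that this is impossible for the AUC, and we find how much is needed instead. Call a posterior *additive* if it comes from a prior and a sum of single-observation losses, both fixed before the data are seen. Suppose that its expected Kullback–Leibler divergence from the prior is at most $k$ for all distributions on a scale with at least $800k$ points. Then its worst-case radius of concentration around the AUC, at confidence $1-e^{-t}$ with $3\le t\le n$, is at least a constant times

$$
\sqrt{\frac tn}+\frac{\min(t,k)}{k^2}. \tag{1}
$$

No condition is placed on the dimension, smoothness or convexity of the model. Conversely, we construct an additive posterior that attains (1), at a cost exceeding $k$ by logarithmic factors in $m$ and the scale size. So the threshold for the uniform root-$n$ rate is $k\approx n^{1/4}$. This is far above the logarithmic cost of the pairwise posterior, but well below the $n^{1/2}$ bins that a histogram would need.

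Section 2 reviews the pairwise Gibbs posterior and related work. Section 3 states the lower bound, the construction, and an impossibility result for continuous scores. Section 4 works out the consequences for rates and for parametric models, and Section 5 concludes. Proofs of the theorems are in the appendices.

## 2 Background

### 2.1 The pairwise Gibbs posterior

The Mann–Whitney statistic $\hat\theta=(mn)^{-1}\sum_{i,j}1(U_i>V_j)$ satisfies

$$
\mathsf P\bigl(|\hat\theta-\theta^\star|>\sqrt{t/n}\bigr)\le2e^{-2t},\qquad t>0, \tag{2}
$$

for every $\mathsf P$ (Hoeffding 1963, Section 5). Wang and Martin use the loss $\{\theta-1(u>v)\}^2$. With a uniform prior and learning rate $\omega$, their posterior density on $[0,1]$ is proportional to $\exp\{-\omega mn(\theta-\hat\theta)^2\}$.

Take $\omega=1/m$, which is the order of their calibrated learning rate. The normalizing constant is at least $\int_0^1e^{-nx^2}dx\ge0.74\,n^{-1/2}$. Hence the Kullback–Leibler divergence from the prior is at most $\frac12\log n+1$, and the posterior mass of $\{|\theta-\hat\theta|>x\}$ is at most $2.4e^{-nx^2}$. Together with (2), this gives

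$$
\sup_{\mathsf P}\,\mathsf E\,\Pi_{m,n}\bigl(|\theta-\theta^\star|>3\sqrt{t/n}\bigr)\le e^{-t},\qquad t\ge1. \tag{3}
$$

This uniform version of their Theorem 1 is our benchmark. For further concentration results, see Syring and Martin (2023).

### 2.2 Related work

The closest lower bounds come from the theory of elicitation. A functional that minimizes an expected single-observation loss has convex level sets (Osband 1985). Frongillo and Kash (2021) study how many auxiliary parameters are needed when this fails, and Casalaina-Martin et al. (2017) show that losses involving several observations can remove that need. Their dimension bounds concern exact recovery at the population level. They also require regularity, such as identifiability, since otherwise one real parameter can encode everything. Our bound concerns approximate recovery from a finite sample, and measuring information instead of dimension makes regularity unnecessary.

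Gopalan et al. (2025) study two parties who each know one score distribution. They show that approximating the AUC within $\varepsilon$ takes order $\varepsilon^{-2/3}$ bits of communication, up to logarithmic factors. A posterior is not a two-party protocol, and the corresponding exponent in (1) is $1/2$. Our construction shares with theirs a preliminary division of the scale into intervals of small mass.

The gain in the exponent comes from estimating a Euclidean norm by the largest of many random projections. That idea underlies the random polytopes of Nazarov (2003) and the approximation of the ball by De et al. (2023).

## 3 Additive posteriors for the AUC

### 3.1 Definition

Until Section 3.4, scores take values in $\{1,\dots,L\}$, with $L\ge2$. This covers ordinal ratings and scores recorded with finite precision. Suprema over $\mathsf P$ run over all pairs of score distributions on this scale.

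An *additive posterior* is specified by a prior $\Pi$ on a measurable space $\mathcal Z$, measurable losses $\ell_1,\ell_0$ with values in $(-\infty,\infty]$, and a measurable map $\vartheta:\mathcal Z\to[0,1]$. It is given by

$$
\Pi_{m,n}(d\zeta)\propto\exp\Bigl\{-\sum_{i=1}^m\ell_1(\zeta,U_i)-\sum_{j=1}^n\ell_0(\zeta,V_j)\Bigr\}\,\Pi(d\zeta), \tag{4}
$$

and the posterior for the AUC is the distribution of $\vartheta(\zeta)$. We require the normalizing constant to be positive and finite for every data set. All the ingredients may depend on $(m,n,L)$, but not on the data.

Ordinary Bayesian analysis with independent, identically distributed samples is the case where the losses are negative log-likelihoods and $\vartheta(\zeta)$ is the AUC under the model. Hierarchical priors, tempered likelihoods and Gibbs posteriors with single-observation losses are also included.

Define the *cost* and the *radius* of a posterior by

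$$
\mathcal I=\sup_{\mathsf P}\mathsf E\,\mathrm{KL}(\Pi_{m,n}\,\|\,\Pi),\qquad
\rho(t)=\min\Bigl\{\varepsilon\ge0:\ \sup_{\mathsf P}\mathsf E\,\Pi_{m,n}(|\vartheta-\theta^\star|>\varepsilon)\le e^{-t}\Bigr\}.
$$

The cost measures how much the posterior learns about the whole parameter, nuisance part included. The pairwise Gibbs posterior has $\mathcal I\le\frac12\log n+1$ and $\rho(t)\le3\sqrt{t/n}$.

### 3.2 Lower bound on the concentration rate

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $k$ be a positive integer and let $L\ge800k$. Every additive posterior with $\mathcal I\le k$ satisfies*

$$
\rho(t)\ge c\Bigl\{\sqrt{\frac tn}+\frac{\min(t,k)}{k^2}\Bigr\},\qquad 3\le t\le n.
$$

*Proof.* See Appendix A. ∎

We make three remarks.

- The first term is classical, and the second is the price of additivity. For intuition, divide the scale into many more than $k$ blocks. The posterior cannot learn the ordering within most of them, and a block of mass about $1/k$ contributes a quadratic term of size about $k^{-2}$ to the AUC. Additivity makes the set of data favoring a given $\zeta$ convex, and a large convex set cannot stay close to a curved level surface of the AUC.

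- The obstruction does not arise for linear functionals. For the sensitivity at a fixed threshold, squared error loss gives an additive posterior that satisfies (3) at cost $\frac12\log n+1$.

- The bound is uniform in $\mathsf P$, and the unfavorable distributions depend on $k$. It makes no claim about the asymptotics at one fixed $\mathsf P$. It does not cover rank likelihoods (Gu and Ghosal 2009) or data-dependent learning rates, neither of which has the form (4).

### 3.3 Attaining the lower bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k$ be a positive integer and put $\lambda=\log(mL)$. There is an additive posterior, with a uniform prior on a finite set, such that*

$$
\mathcal I\le\log|\mathcal Z|\le C(k+\lambda)\lambda
\qquad\text{and}\qquad
\rho(t)\le\sqrt{\frac tn}+\frac{6\min(t,k)}{k^2},\quad 3\le t\le n.
$$

*Proof.* See Appendix B. ∎

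Algorithm 1 outlines the construction. Each step compares affine functions of the counts at the $L$ scale points. As a result, the whole procedure can be written as the minimization of one additive loss, whose parameter is the list of answers obtained.

> **Algorithm 1.** Fix an integer $r$ and, for each possible outcome of Step 1, a list of vectors.
>
> 1. *Seed.* Find the $r$ smallest distinct values in the $V$ sample and their multiplicities. If they exhaust that sample, read $\hat\theta$ exactly and stop.
> 2. *Strata.* Cut the scale at $k$ pooled quantiles and read the counts in each stratum. This determines $\hat\theta$ except for the contribution $Q$ of pairs within a stratum.
> 3. *Remainder.* Write $Q=|x_+|^2-|x_-|^2$, with $x_\pm$ linear in the counts. Estimate each squared norm from the largest projection of $x_\pm$ on the vectors attached to the seed.

Step 2 alone guarantees accuracy $1/k$, and Step 3 improves this to order $1/k^2$ with high probability. Step 1 lets the sampling noise choose the list, so no external randomization is needed.

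The result can also be written as a Bayesian posterior for a misspecified model. Multiply $e^{-\ell_1}$ and $e^{-\ell_0}$ by a small constant, and place the missing probability at a point off the scale. The construction is meant to show that Theorem 1 is sharp, and we do not propose it for data analysis.

### 3.4 Continuous scores

Some restriction on the scale is needed in Theorem 2.

**Theorem 3.** *Let scores lie in $[0,1]$, and let $\mathsf P$ range over all pairs of distributions with bounded Lebesgue densities, with no common bound. Consider an additive posterior on a standard Borel space, with jointly measurable losses. For any $m$ and $n$, if $\mathcal I<\infty$, then*

$$
\sup_{\mathsf P}\mathsf E\,\Pi_{m,n}\bigl(|\vartheta-\theta^\star|\ge\tfrac12\bigr)\ge\tfrac12 .
$$

*Proof.* See Appendix C. ∎

The pairwise posterior, in contrast, keeps its logarithmic cost and the bound (3) on this class.

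## 4 Examples

### 4.1 The root-$n$ rate and sub-Gaussian tails

Let $n\to\infty$, with $m$ and $L$ bounded by a fixed power of $n$, and fix a constant $B$.

*Example 1.* Suppose that $L\ge n^{1/4}$ and $\rho(3)\le Bn^{-1/2}$. This asks for the root-$n$ rate at about 95% confidence. Theorem 1 rules out $\mathcal I\le k$ for $k=\lfloor\delta n^{1/4}\rfloor$, if $\delta=\delta(B)>0$ is small. Conversely, Theorem 2 with $k=\lceil n^{1/4}\rceil$ gives $\rho(t)\le7tn^{-1/2}$ for all $3\le t\le n$.

*Example 2.* Suppose that $L\ge n^{1/3}$ and $\rho(t)\le B\sqrt{t/n}$ for all $3\le t\le n$, as in (3). Theorem 1 with $t=k=\lfloor\delta n^{1/3}\rfloor$ again rules out $\mathcal I\le k$ for small $\delta$. Conversely, $\min(t,k)\le\sqrt{tk}$, so Theorem 2 with $k=\lceil n^{1/3}\rceil$ gives $\rho(t)\le7\sqrt{t/n}$.

| Requirement | Pairwise Gibbs | Every additive posterior | Theorem 2 |
|---|---|---|---|
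| Root-$n$ rate | $O(\log n)$ | $\Omega(n^{1/4})$ | $O(n^{1/4}\log n)$ |
| Sub-Gaussian tails | $O(\log n)$ | $\Omega(n^{1/3})$ | $O(n^{1/3}\log n)$ |

*Table 1: The cost $\mathcal I$ in Examples 1 and 2.*

### 4.2 Finite and parametric models

Suppose that the prior has $M$ atoms. Moving their log-weights into the losses gives the same posterior from a uniform prior, at cost at most $\log M$. So the requirement in Example 1 forces $M\ge\exp\{\Omega(n^{1/4})\}$.

Next, suppose that $\mathcal Z=[0,1]^D$, the prior density is at least $A^{-D}$, and the losses are $A$-Lipschitz in the supremum norm, where $A\ge1$. The total loss is within 1 of its minimum on a cube of side $(2mA)^{-1}$. Thus the posterior density relative to the prior is at most $e(2mA^2)^D$, and

$$
\mathcal I\le1+D\log(2mA^2).
$$

If $A$ is polynomial in $n$, then Example 1 requires $D=\Omega(n^{1/4}/\log n)$ parameters, and Example 2 requires $D=\Omega(n^{1/3}/\log n)$. This is a precise form of Wang and Martin's informal argument.

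## 5 Conclusion

The pairwise Gibbs posterior cannot be made additive while keeping both its uniform accuracy and its freedom from nuisance parameters. On a finite scale that is large enough, (1) gives the trade-off between accuracy and information, up to logarithmic factors in the cost. Our constants are far from optimal, so the bounds describe orders of growth and not small-sample behavior.

We have not removed the logarithmic gap between Theorems 1 and 2, although Theorem 3 shows that the scale must play some role. It would also be useful to know the cost for continuous scores under a common density bound, and whether a conventional, correctly specified nonparametric prior can attain the exponent $1/4$.

## Appendix A. Proof of Theorem 1

### A.1 Quadratics on convex sets of lattice points

We use the flatness theorem (Kannan and Lovász 1988). There is an absolute constant $c_0\ge1$ with the following property. If a convex body in a $p$-dimensional space contains no point of a full-rank lattice, then some nonzero linear functional, integer-valued on the lattice, varies by at most $c_0p^2$ on the body.

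Call $S\subset\mathbb Z^d$ *lattice-convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^d$.

**Lemma 1.** *Let $d\ge12$, let $0<\tau\le1/4$, and let $R\ge4c_0d^2/\tau$ be an integer. Let $S\subset\{0,\dots,R-1\}^d$ be lattice-convex, with $|S|\ge e^{-d/4}R^d$. If $q(z)-|z|^2$ is affine, then*

$$
|q(z)|>\gamma:=\tau dR^2/2400
$$

*for at least $\frac12e^{-4\tau d}|S|$ points of $S$.*

*Proof.* The set $S'=\{z\in S:q(z)\le\gamma\}$ is lattice-convex. If $|S'|\le|S|/2$ we are done, so assume otherwise.

*Removing thin directions.* Start with the single piece $S'$. Whenever an affine function takes more than one but at most $R/3$ values on a piece, split the piece into the level sets of that function. The new pieces are lattice-convex and have smaller affine dimension, so the process stops. A final piece $T$ of dimension $p=p(T)$ has depth at most $d-p$ in the splitting tree. Every node has at most $R/3$ children, so

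$$
\sum_T(3/R)^{d-p(T)}\le1 .
$$

Call $T$ *large* if $|T|\ge\frac1{10}(3/R)^{d-p}|S'|$. The large pieces contain at least nine tenths of $S'$. Since $\log20\le d/4$, a large piece satisfies

$$
|T|\ge e^{-d/2}\,3^{d-p}R^p .
$$

Projection onto some $p$ coordinates is injective on $T$, so $|T|\le R^p$. It follows that $p\ge d/2$ and $|T|\ge(R/e)^p$.

*Finding a low value of $q$.* Let $T$ be large, with diameter $D$. The unit cubes centered at its projected points have disjoint interiors and lie in a ball of radius $D+\sqrt p/2$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. Therefore

$$
D\ge\sqrt p\,\Bigl(\frac{R}{e\sqrt{2\pi e}}-\frac12\Bigr)\ge\frac{\sqrt p\,R}{12},
\qquad\text{so}\qquad D^2\ge\frac{dR^2}{288}.
$$

Put $B=\operatorname{conv}(T)$, and let $z_0$ be the midpoint of a diameter. Then $q\le\gamma$ on $B$ and $q(z_0)\le\gamma-D^2/4$. By convexity, on the body $B'=(1-\tau)B+\tau z_0\subset B$ we have

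$$
q\le\gamma-\tau D^2/4<-\gamma .
$$

*Counting points in $B'$.* Translate so that $0\in T$, and work in the span of $T$, with its lattice $\Lambda$ of integer points. Since $T$ cannot be split, every nonzero linear functional that is integer-valued on $\Lambda$ varies by more than $R/3-1>R/4$ on $B$. On $\tau B$ it therefore varies by more than $c_0p^2$.

By the flatness theorem, every translate of $-\tau B$ meets $\Lambda$. So the lattice translates of $\tau B$ cover the space, and $\Lambda$ has a measurable fundamental domain $\Phi\subset\tau B$. The inclusion $T+\Phi\subset(1+\tau)B$ gives

$$
|T|\operatorname{vol}(\Phi)\le(1+\tau)^p\operatorname{vol}(B).
$$

Every $y\in(1-2\tau)B+\tau z_0$ can be written as $w-\phi$, with $w\in\Lambda$ and $\phi\in\Phi$, and then $w=y+\phi\in B'$. Hence

$$
(1-2\tau)^p\operatorname{vol}(B)\le|B'\cap\Lambda|\operatorname{vol}(\Phi).
$$

As $(1-2\tau)/(1+\tau)\ge e^{-4\tau}$, we get $|B'\cap\Lambda|\ge e^{-4\tau d}|T|$. These points all belong to $T$, by lattice-convexity.

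Summing over the large pieces, $q<-\gamma$ at $0.9e^{-4\tau d}|S'|$ or more points of $S'$. Also $q>\gamma$ on $S\setminus S'$. The lemma follows. ∎

### A.2 An unfavorable family

Put

$$
d=100k,\qquad s=\min(t,k),\qquad \varepsilon=\rho(t)+\sqrt{t/n},\qquad c_1=\min\{10^{-8},(2048c_0)^{-1/2}\}.
$$

We will show that $\varepsilon\ge c_1s/d^2$. Suppose not. Then $\sqrt{t/n}<c_1s/d^2$ and $t\ge s$, so

$$
n>\frac{d^4}{c_1^2s}. \tag{5}
$$

Let $\zeta$ be a draw from the posterior. By (2), under every $\mathsf P$,

$$
\Pr\bigl(|\vartheta(\zeta)-\hat\theta|>\varepsilon\bigr)\le e^{-t}+2e^{-2t}\le1.1e^{-t}. \tag{6}
$$

We contradict (6) by choosing $\mathsf P$ at random. Use $K=2d$ blocks of four consecutive scale points, which is possible since $4K=800k\le L$. Let $p_j,q_j$, $j\le K$, be independent and uniform on $(0,1)$. In block $j$, assign probabilities as follows.

| Scale point | $4j-3$ | $4j-2$ | $4j-1$ | $4j$ |
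|---|---|---|---|---|
| $U$ | $(1-p_j)/K$ | 0 | $p_j/K$ | 0 |
| $V$ | 0 | $q_j/K$ | 0 | $(1-q_j)/K$ |

Let $m_j,n_j$ be the two sample totals in block $j$. Let $X_j$ count the $U$'s at $4j-1$, and let $Y_j$ count the $V$'s at $4j-2$. A binomial count with a uniform success probability is uniform. So, given the totals, the pairs $(X_j,Y_j)$ are independent and uniform on the rectangles $\{0,\dots,m_j\}\times\{0,\dots,n_j\}$. Moreover,

$$
mn\hat\theta=\sum_{j>j'}m_jn_{j'}+\sum_jX_jY_j . \tag{7}
$$

By Chebyshev's inequality and (5), except with probability $8K^2/n<0.01$, we have $m_j\ge m/(2K)$ and $n_j\ge n/(2K)$ for all $j$. Assume this, and put

$$
h=\lfloor m/n\rfloor\ge\frac m{2n},\qquad R=\Bigl\lfloor\frac n{16d}\Bigr\rfloor\ge\frac n{32d}.
$$

Then $R\le n_j/4$ and $hR\le m_j/4$.

Consider the segments $\{(x+hi,\,y+i):0\le i<R\}$ that lie in the $j$th rectangle and have $y$ divisible by $R$. They are disjoint, and they cover at least $(3/4)^2=9/16$ of the rectangle. Call block $j$ *active* if $(X_j,Y_j)$ lies on such a segment. By Hoeffding's inequality, fewer than $d$ blocks are active with probability at most $e^{-d/64}<0.21$. So, with probability at least $0.78$, the totals are as above and at least $d$ blocks are active. Call this event $\mathcal A$.

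On $\mathcal A$, let $\mathcal C$ record the totals, the set of active blocks, the segments occupied in the first $d$ active blocks, and $(X_j,Y_j)$ in all other blocks. Let $Z$ list the positions $i$ along those $d$ segments. Given $\mathcal C$:

- $Z$ is uniform on $\{0,\dots,R-1\}^d$;
- all the counts are affine functions of $Z$;
- by (7), $(mn/h)\hat\theta-|Z|^2$ is an affine function of $Z$.

### A.3 Convex sets from the posterior

Fix a value of $\mathcal C$. The posterior depends on the data only through the counts. Write its density relative to $\Pi$ as

$$
\pi(\zeta\mid z)=\mathcal L(\zeta,z)\Big/\int\mathcal L(\zeta',z)\,\Pi(d\zeta'),
$$

where $\mathcal L$ is the exponential factor in (4).

Suppose that a lattice point $z$ is a convex combination $\sum_iw_iz_i$ of lattice points of the cube, with all $w_i>0$. Additivity gives $\mathcal L(\zeta,z)=\prod_i\mathcal L(\zeta,z_i)^{w_i}$. This also holds when some losses are infinite, because counts are nonnegative. Applying Hölder's inequality to the denominator gives

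$$
\pi(\zeta\mid z)\ge\prod_i\pi(\zeta\mid z_i)^{w_i}.
$$

Thus the upper level sets of $z\mapsto\pi(\zeta\mid z)$ are lattice-convex.

As in slice sampling, draw $W$ uniformly from $(0,\pi(\zeta\mid Z))$. Given $(\mathcal C,\zeta,W)$, the vector $Z$ is uniform on the lattice-convex set

$$
S=\{z:\pi(\zeta\mid z)\ge W\}.
$$

Put $\Delta=\log(R^d/|S|)$. Given $\mathcal C$, the density of $(\zeta,W)$ relative to the product of $\Pi$ and Lebesgue measure is $e^{-\Delta}$. Hence

$$
\mathsf E\{e^\Delta(1+W)^{-2}\mid\mathcal C\}\le\int_0^\infty(1+w)^{-2}dw=1 .
$$

Write $\pi=\pi(\zeta\mid Z)$, and note that $\mathsf E(1/\pi\mid\mathcal C)\le1$. Two applications of Jensen's inequality give

$$
\mathsf E(\Delta\mid\mathcal C)\le2\,\mathsf E\{\log(1+\pi)\mid\mathcal C\}\le2\,\mathsf E(\log\pi\mid\mathcal C)+2\log2 .
$$

Here $\mathsf E(\log\pi\mid\mathcal C)$ is the conditional expectation of $\mathrm{KL}(\Pi_{m,n}\|\Pi)$. Therefore $\mathsf E(\Delta1_{\mathcal A})\le2k+2\log2\le4k$. By Markov's inequality,

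$$
\Pr(\mathcal A,\ \Delta\le d/4)\ge0.78-16k/d>\tfrac12 . \tag{8}
$$

### A.4 Completing the proof

On the event in (8), apply Lemma 1 to $S$, with

$$
\tau=\frac s{16d},\qquad q(z)=\frac{mn}h\{\hat\theta(z)-\vartheta(\zeta)\}.
$$

Its condition on $R$ holds because (5) gives $R>d^3/(32c_1^2s)\ge64c_0d^3/s$. On the AUC scale, its threshold is

$$
\frac h{mn}\cdot\frac{\tau dR^2}{2400}\ \ge\ \frac1{2n^2}\cdot\frac s{16}\cdot\frac{n^2}{1024d^2}\cdot\frac1{2400}\ \ge\ \frac{10^{-8}s}{d^2}\ >\ \varepsilon .
$$

Consequently

$$
\Pr\bigl(|\vartheta(\zeta)-\hat\theta|>\varepsilon\bigr)\ge\tfrac14e^{-s/4}\ge\tfrac14e^{-t/4}.
$$

For $t\ge3$ this contradicts (6). We have proved that

$$
\rho(t)+\sqrt{t/n}\ge10^{-4}c_1\min(t,k)/k^2 . \tag{9}
$$

It remains to add the classical bound. Put $\eta=\frac16\sqrt{t/n}\le\frac16$. Let $U\equiv2$, and let $V\in\{1,3\}$ equal 1 with probability $\frac12\pm\eta$. The two AUCs are $\frac12\pm\eta$, and the Kullback–Leibler divergence between the two laws of the data is at most $12n\eta^2=t/3$.

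If $\rho(t)<\eta$, then comparing $\vartheta(\zeta)$ with $\frac12$ gives a test whose error probabilities sum to at most $2e^{-t}$. By the Bretagnolle–Huber inequality (Tsybakov 2009, Section 2.4), this sum is at least $\frac12e^{-t/3}$, which is impossible for $t\ge3$. So $\rho(t)\ge\frac16\sqrt{t/n}$. Combining this with (9) proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### B.1 From decision trees to posteriors

A *query* is a finite list of affine functions of the counts. Its answer is the first index at which their maximum is attained. For example, let $S$ be affine and let $s_1<\dots<s_r$. The functions $\sum_{j\le i}(S-s_j)$, $0\le i\le r$, form a query that locates $S$ among these thresholds.

**Lemma 2.** *Consider a finite decision tree of queries. For each $\eta>0$, there is an additive posterior with a uniform prior on the leaves that, for every data set, gives mass at least $1-\eta$ to the leaf reached.*

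*Proof.* We find affine functions $A_\zeta$, one per leaf, such that the leaf reached is always their unique maximizer. Use induction on the depth.

There are finitely many data sets, so a small perturbation of the constant terms makes the answer to the root query $(A_i)$ its unique maximizer. Let $(B_{ij})_j$ be the functions already constructed for the $i$th subtree. For sufficiently large $\beta$, the functions $\beta A_i+B_{ij}$ work for the whole tree.

An affine function of the counts is a sum of single-observation terms, since its constant can be divided among the observations. Take the total loss to be $-\omega A_\zeta$, with $\omega$ sufficiently large. ∎

A posterior on $M$ points has divergence at most $\log M$ from the uniform prior. So it suffices to build a tree with at most $\exp\{C(k+\lambda)\lambda\}$ leaves, and to label them with suitable values $\vartheta$.

### B.2 The tree

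*Step 1.* Let $r=\lceil C_1(k+\lambda)\rceil$, where $C_1$ is an absolute constant chosen below. Use binary search to find the $r$ smallest distinct $V$ values, or all of them if there are fewer, and read their multiplicities. If this exhausts the $V$ sample, then $mn\hat\theta$ is a known integer-valued linear function of the $U$ counts. Read it, and stop with $\vartheta=\hat\theta$.

Otherwise call the values and multiplicities the *seed* $o$. Under every $\mathsf P$,

$$
\mathsf P(o)\le2^{-r}. \tag{10}
$$

To see this, reveal the counts at the $r$ specified values in turn. Each is conditionally binomial and must take a specified value strictly between 0 and its number of trials. Binomial probabilities $b_i$ at such an interior index satisfy $b_{i-1}b_{i+1}\ge b_i^2/4$. Hence $b_{i-1}+b_{i+1}\ge b_i$, and $b_i\le1/2$.

*Step 2.* Let $\hat F$ and $\hat G$ be the empirical measures of the $U$ and $V$ samples, and put $H=(\hat F+\hat G)/2$. Use binary search to find

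$$
u_j=\min\{u:H([1,u])\ge j/k\},\qquad j=1,\dots,k,
$$

and set $u_0=0$. Each gap $J_j=\{u:u_{j-1}<u<u_j\}$ has $H(J_j)<1/k$, and no observation exceeds $u_k$. Read the counts of both samples at every $u_j$ and in every gap. Then $\hat\theta=\theta_0+Q$, where $\theta_0$ is now known and

$$
0\le Q=\sum_j\ \sum_{u,v\in J_j,\ u>v}\hat F(u)\hat G(v)\le\sum_jH(J_j)^2\le\frac1k .
$$

*Step 3.* Let $b=\lceil\log_2L\rceil$. Let $I$ run over the dyadic subintervals of $\{1,\dots,2^b\}$ of length at least two, with lower half $I^-$ and upper half $I^+$. Define vectors $x_\pm$ by

$$
x_\pm(j,I)=\tfrac12\{\hat F(J_j\cap I^+)\pm\hat G(J_j\cap I^-)\}.
$$

Given the answers so far, these are linear in the counts. Every pair $u>v$ has $u\in I^+$ and $v\in I^-$ for exactly one $I$. Also $|x_\pm(j,I)|\le H(J_j\cap I)$, and there are $b$ dyadic levels. Hence

$$
Q=|x_+|^2-|x_-|^2,\qquad |x_\pm|^2\le b/k . \tag{11}
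$$

Put $M=\lceil e^{2kb}\rceil$. Independently for each possible seed, draw a list $g_1,\dots,g_M$ of independent standard Gaussian vectors. The lists will be fixed in Section B.3.

Let $\Psi$ be the survival function of the $\chi_1^2$ distribution, and define $a$ by $\Psi(a)=1/M$. The usual lower bound on Mills' ratio gives $\Psi(y)\ge e^{-y}$ for $y\ge2$, so $a\ge\log M\ge2kb$. Set

$$
N(x)=a^{-1}\max_i\langle g_i,x\rangle^2 .
$$

For fixed $x\ne0$, the ratio $aN(x)/|x|^2$ is the maximum of $M$ independent $\chi^2_1$ variables. The form of the $\chi_1^2$ density implies that $\Psi(y+2s)\le e^{-s}\Psi(y)$ for $y,s\ge0$. So this maximum exceeds $a+2s$ with probability at most $e^{-s}$. It is below $a-2s$ with probability at most $\exp(-e^s)\le e^{-s}$. For $|x|^2\le b/k$, it follows that

$$
\Pr\bigl(|N(x)-|x|^2|>s/k^2\bigr)\le2e^{-s}. \tag{12}
$$

For each of $x=x_+$ and $x=x_-$, make two queries. The first selects the largest of the $2M$ values $\pm\langle g_i,x\rangle$. The second locates that value among the thresholds $\sqrt{aj}/k$, $1\le j\le bk$. Together they determine $\min\{N(x),b/k\}$ within $1/k^2$.

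Estimate $Q$ by the difference of the two resulting values, truncated to $[0,1/k]$. Add $\theta_0$ and truncate to $[0,1]$ to obtain the label $\vartheta$. Then $|\vartheta-\hat\theta|\le1/k$ always. By (11) and (12), for each fixed data set,

$$
\Pr\nolimits_{\text{lists}}\bigl(|\vartheta-\hat\theta|>2(s+1)/k^2\bigr)\le4e^{-s}. \tag{13}
$$

The logarithm of the number of outcomes is $O(r\lambda)$ in Step 1, and $O(k\lambda)$ in each of Steps 2 and 3. The tree therefore has the required size.

### B.3 Fixing the lists

We use a union bound in the manner of Newman (1991). For $s\in\{1,\dots,k\}$, let $e_{\mathsf P}(s)$ be the $\mathsf P$-probability of the event in (13), given the lists. It is a sum over seeds of independent random variables, and the term for $o$ lies in $[0,\mathsf P(o)]$. Its mean is at most $4e^{-s}$, and (10) gives $\sum_o\mathsf P(o)^2\le2^{-r}$. By Hoeffding's inequality,

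$$
\Pr\nolimits_{\text{lists}}\bigl(e_{\mathsf P}(s)>4e^{-s}+e^{-k}\bigr)\le\exp(-2^{r+1}e^{-2k}).
$$

Put $N_0=\lceil mLe^k\rceil$, and consider those $\mathsf P$ whose two mass functions take values that are multiples of $1/N_0$. There are at most $(N_0+1)^{2L}$ of them. Under any $\mathsf P$, the law of the data is within $(m+n)L/(2N_0)\le e^{-k}$ in total variation of its law under one of these.

If $C_1$ is large enough, then

$$
2^{r+1}e^{-2k}>\log k+2L\log(N_0+1).
$$

So some fixed choice of lists satisfies $e_{\mathsf P}(s)\le4e^{-s}+2e^{-k}\le6e^{-s}$ for all $\mathsf P$ and all $s\in\{1,\dots,k\}$.

Now let $3\le t\le n$ and $s=\lceil t\rceil+3$. If $s\le k$, then

$$
|\vartheta-\hat\theta|\le2(s+1)/k^2\le6t/k^2
$$

except with probability $6e^{-s}\le0.3e^{-t}$. If $s>k$, then $k\le2t$, and $|\vartheta-\hat\theta|\le1/k\le2\min(t,k)/k^2$ always.

Apply Lemma 2 with $\eta=e^{-n}/2$, and use (2). The total failure probability is at most $(0.3+0.5+0.1)e^{-t}$, which proves the theorem. ∎

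## Appendix C. Proof of Theorem 3

Let $L^0(\Pi)$ be the space of measurable functions on $\mathcal Z$, metrized by convergence in $\Pi$-probability. It is separable, and

$$
f(x)=\bigl(e^{-\ell_1(\cdot,x)},\,e^{-\ell_0(\cdot,x)}\bigr)
$$

is a Borel map from $[0,1]$ to $L^0(\Pi)^2$. Choose $x_0$ so that $f(x_0)$ is in the support of the image of Lebesgue measure. Then each set $A_j=\{x:\operatorname{dist}(f(x),f(x_0))<1/j\}$ has positive measure.

For a data set, let $\mathcal L$ be the exponential factor in (4), and let $\kappa$ be its $\Pi$-integral. Write $\mathcal L_0$, $\kappa_0$ and $\Pi^0$ for the factor, integral and posterior when all scores equal $x_0$.

Multiplication is continuous in $L^0(\Pi)$. So there are $\eta_j\downarrow0$ such that, for every data set with scores in $A_j$, the set $\mathcal N=\{|\mathcal L-\mathcal L_0|>\eta_j\}$ has $\Pi(\mathcal N)\le\eta_j$. Since $\mathcal L_0$ is integrable, $\kappa\ge\kappa_0-o(1)$ uniformly over these data sets. Therefore

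$$
d_{\rm TV}(\Pi_{m,n},\Pi^0)=\int\Bigl(\frac{\mathcal L}\kappa-\frac{\mathcal L_0}{\kappa_0}\Bigr)_+d\Pi
\le\Pi_{m,n}(\mathcal N)+o(1)
\le\frac{\mathrm{KL}(\Pi_{m,n}\|\Pi)+\log2}{\log(1/\eta_j)}+o(1).
$$

The last step is the data-processing inequality for the partition $\{\mathcal N,\mathcal N^c\}$. As $\mathcal I<\infty$, the expected distance tends to zero uniformly over the distributions in the class that are concentrated on $A_j$.

Split $A_j$ into lower and upper parts of equal measure. Taking $U$ uniform on the upper part and $V$ uniform on the lower part gives $\theta^\star=1$. Exchanging them gives $\theta^\star=0$. The two expected posterior probabilities of $\{|\vartheta-\theta^\star|\ge\frac12\}$ sum to at least

$$
\Pi^0(\vartheta\le\tfrac12)+\Pi^0(\vartheta\ge\tfrac12)-o(1)\ge1-o(1).
$$

Letting $j\to\infty$ proves the claim. ∎
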